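\documentclass[a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\dx}{\,\mathrm{d}x}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{An elementary existence proof for level-set optimization of
Stokes--Darcy flows with Beavers--Joseph--Saffman coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhou, Li, and Zhu on the existence of
optimal level-set designs for diffuse-interface Stokes--Darcy flow. The
gradient of an admissible level-set function is determined by the point where
the function attains its minimum on a ball. Locally uniform convergence of
designs therefore forces their normals to converge almost everywhere. One
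energy estimate then gives strong convergence of the velocities, and with it
convergence of both the viscous-energy and the velocity-tracking objective.
The argument extracts a single subsequence and uses no weak convergence.
\end{abstract}

\noindent\textbf{Keywords:} Topology optimization, Stokes--Darcy systems,
level-set method, Eikonal equation, existence of minimizers

\section{Introduction}

A viscous fluid moving past a permeable material slips along its surface. In
Stokes--Darcy models this effect is described by the Beavers--Joseph--Saffman
(BJS) law~\cite{BJ,Saffman}, which involves the tangential part of the
velocity. When the interface is to be designed or reconstructed, the state
equation thus depends on the orientation of the interface as well as on its
position, and an existence proof has to control both.

Borrvall and Petersson~\cite{BP} introduced topology optimization for Stokes
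flow. Wiker, Klarbring, and Borrvall~\cite{WKB} obtained minimizers for a
regularized problem with Stokes and Darcy regions, and Garcke and
Hecht~\cite{GH} treated Stokes flow by phase fields. Zhou, Li, and
Zhu~\cite{ZLZ} included a diffuse BJS term and took viscosity solutions of
$|\nabla\phi|=1$ as designs. Their Theorem~2.1 states that minimizers exist,
and theirs is the only earlier proof of it that we know. To obtain a limit
design, they combine weak-$*$ compactness, the stability theorem for viscosity
solutions, and uniform convexity of $L^2$. They then bound the velocities and
pressures by Babu\v{s}ka--Brezzi theory, extract a second subsequence using
Rellich's theorem, and pass to the limit in each term of the state equation.
The BJS term is handled by interpolation and the embedding $H^1\subset L^6$,
and the viscous energy by weak lower semicontinuity.

This note proves the same theorem under the same hypotheses, with two
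simplifications.
\begin{itemize}
\item Both the closedness of the Eikonal constraint and the convergence of the
normals are read off from one identity,
$\min_{\overline B_r(x)}\phi=\phi(x)-r$.
\item Each state is compared directly with the state of the limit design. This
removes the compactness argument for the states, the pressure bounds, the
term-by-term passage to the limit, and the semicontinuity step. It also yields
strong $H^1$ convergence of the velocities.
\end{itemize}
The tools are the theorems of Arzel\`a--Ascoli, Rademacher, and Lax--Milgram,
Poincar\'e's inequality, and dominated convergence. De Rham's theorem serves
only to remove the pressure from the formulation.

The individual ideas are known, and our contribution is to combine them for
this problem. The identity above is the dynamic programming principle, whose
connection with viscosity solutions goes back to Lions and
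Souganidis~\cite{LS}. Liu and Wiranata~\cite[Theorem~2.2]{LW} establish it for
Monge solutions in length spaces and use it to prove stability; our derivation
is a smooth Euclidean version of their penalization argument. Recovering a
gradient from a minimum point is the classical computation for distance
functions~\cite{DZ}, and almost everywhere convergence of gradients is familiar
from the theory of semiconcave functions~\cite{CS}. The energy estimate is the
usual one for elliptic equations with pointwise convergent coefficients;
compare~\cite[Chapter~1]{Allaire}. We prove all of these facts in the form
needed.

Section~2 sets up the model, proves the energy estimate, and states the
theorem. Section~3 proves compactness of the designs and then the theorem.

\section{Optimization model}

\subsection{Diffuse-interface state equations}

We use the model of~\cite{ZLZ}. The domain $\Omega\subset\mathbb R^d$,
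$d\in\{2,3\}$, is bounded, connected, and Lipschitz. The parameters
$\mu,K,\varepsilon>0$, $\alpha\ge0$, and $\eta\in(0,1)$ are fixed. Put
$\delta_\varepsilon(s):=(1+\cos(\pi s/\varepsilon))/(2\varepsilon)$ for
$|s|<\varepsilon$, extended by zero, and
\[
 \mathcal H_\varepsilon(s):=\int_{-\infty}^s\delta_\varepsilon(t)\,\mathrm dt,
 \qquad
 \mathcal H_p:=\eta+(1-\eta)\mathcal H_\varepsilon,
 \qquad
 \mathcal H_f:=\eta+(1-\eta)(1-\mathcal H_\varepsilon).
\]
These functions are continuous, with $0\le\delta_\varepsilon\le1/\varepsilon$
and $\eta\le\mathcal H_f,\mathcal H_p\le1$.

Every admissible design $\phi\in W^{1,\infty}(\Omega)$ will satisfy
$|\nabla\phi|=1$ a.e., so we write the model for such $\phi$. The tangential
projection is then $\mathbf I-\nabla\phi\otimes\nabla\phi$, and the interface
density $\delta_\varepsilon(\phi)|\nabla\phi|$ equals
$\delta_\varepsilon(\phi)$. Since the projection is symmetric and idempotent,
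the Stokes, Darcy, and BJS terms of~\cite{ZLZ} add up to
\[
 a(\phi;\mathbf z,\mathbf v)
 =\int_\Omega\bigl[\nu_\phi\,\mathcal E(\mathbf z):\mathcal E(\mathbf v)
   +\mathbf M_\phi\mathbf z\cdot\mathbf v\bigr]\dx,
\]
where $\mathcal E(\mathbf v):=\frac12(D\mathbf v+D\mathbf v^\top)$ and
\begin{equation}\label{eq:coefficients}
 \nu_\phi:=2\mu\mathcal H_f(\phi),
 \qquad
 \mathbf M_\phi:=\frac{\mu}{K}\mathcal H_p(\phi)\,\mathbf I
 +\frac{\alpha\mu}{\sqrt K}\,\delta_\varepsilon(\phi)
  \bigl(\mathbf I-\nabla\phi\otimes\nabla\phi\bigr).
\end{equation}
Both coefficients are continuous functions of $(\phi,\nabla\phi)$ and are
bounded independently of $\phi$. Moreover, $\nu_\phi\ge2\mu\eta$, and
$\mathbf M_\phi$ is positive semidefinite.

The data are a force $\mathbf f\in L^2(\Omega)^d$ and a divergence-free lifting
$\mathbf u_D\in H^1(\Omega)^d$ of the boundary velocity, neither depending on
$\phi$. The state consists of $\mathbf u\in\mathbf u_D+H^1_0(\Omega)^d$ and
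$p\in L^2_0(\Omega)$, the mean-zero subspace of $L^2(\Omega)$, such that
\begin{equation}\label{eq:state}
 a(\phi;\mathbf u,\mathbf v)-\int_\Omega p\,\nabla\!\cdot\mathbf v\dx
 =\int_\Omega\mathbf f\cdot\mathbf v\dx,
 \qquad
 \int_\Omega q\,\nabla\!\cdot\mathbf u\dx=0
\end{equation}
for all $\mathbf v\in H^1_0(\Omega)^d$ and $q\in L^2_0(\Omega)$.

Let $\mathcal V:=\{\mathbf v\in H^1_0(\Omega)^d:\nabla\!\cdot\mathbf v=0\}$.
De Rham's theorem~\cite[Chapter~I, \S2]{GR} says that a bounded linear
functional on $H^1_0(\Omega)^d$ vanishing on $\mathcal V$ has the form
$\mathbf v\mapsto\int_\Omega p\,\nabla\!\cdot\mathbf v\dx$ for a unique
$p\in L^2_0(\Omega)$. Also,
$\nabla\!\cdot\mathbf u=\nabla\!\cdot(\mathbf u-\mathbf u_D)$ has mean zero, so
the second equation in \eqref{eq:state} means $\nabla\!\cdot\mathbf u=0$.
Thus \eqref{eq:state} is equivalent to
\begin{equation}\label{eq:reduced}
 \mathbf u\in\mathbf u_D+\mathcal V,
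 \qquad
 a(\phi;\mathbf u,\mathbf v)=\int_\Omega\mathbf f\cdot\mathbf v\dx
 \quad\forall\mathbf v\in\mathcal V.
\end{equation}
The pressure plays no further role.

\begin{lemma}[Well-posedness and comparison of states]\label{lem:state}
Let $\phi,\psi\in W^{1,\infty}(\Omega)$ have gradients of unit length a.e.
Problem \eqref{eq:reduced} has a unique solution $\mathbf u(\phi)$, and there
is $c=c(\Omega,\mu,\eta)>0$ such that
\begin{equation}\label{eq:comparison}
 c\,\|\mathbf u(\psi)-\mathbf u(\phi)\|_{H^1}
 \le\|(\nu_\psi-\nu_\phi)\,\mathcal E(\mathbf u(\phi))\|_{L^2}
   +\|(\mathbf M_\psi-\mathbf M_\phi)\,\mathbf u(\phi)\|_{L^2}.
\end{equation}
\end{lemma}

\begin{proof}
For $\mathbf v\in\mathcal V$, integration by parts gives
$2\|\mathcal E(\mathbf v)\|_{L^2}^2=\|D\mathbf v\|_{L^2}^2$. By Poincar\'e's
inequality,
$a(\phi;\mathbf v,\mathbf v)\ge\mu\eta\|D\mathbf v\|_{L^2}^2
\ge c\|\mathbf v\|_{H^1}^2$, so the Lax--Milgram theorem solves
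\eqref{eq:reduced} uniquely. The difference
$\mathbf e:=\mathbf u(\psi)-\mathbf u(\phi)$ lies in $\mathcal V$. Testing both
state equations with it gives
$a(\psi;\mathbf u(\psi),\mathbf e)=a(\phi;\mathbf u(\phi),\mathbf e)$, and hence
\[
 c\|\mathbf e\|_{H^1}^2\le a(\psi;\mathbf e,\mathbf e)
 =a(\phi;\mathbf u(\phi),\mathbf e)-a(\psi;\mathbf u(\phi),\mathbf e).
\]
The Cauchy--Schwarz inequality yields \eqref{eq:comparison}.
\end{proof}

\subsection{Level-set design problem}

Functions in $W^{1,\infty}(\Omega)$ are identified with their locally Lipschitz
representatives. Recall that $\phi$ is a \emph{viscosity solution} of
$|\nabla\phi|=1$ if, for every $x\in\Omega$ and every function $\chi$
differentiable at $x$,
\[
 \begin{aligned}
 |\nabla\chi(x)|&\le1&&\text{when $\phi-\chi$ has a local maximum at $x$},\\
 |\nabla\chi(x)|&\ge1&&\text{when $\phi-\chi$ has a local minimum at $x$}.
 \end{aligned}
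\]
This is the definition by super- and subdifferentials; allowing only $C^1$ test
functions gives the same notion~\cite{CEL}. The choice $\chi=\phi$ shows that a
locally Lipschitz solution has $|\nabla\phi|=1$ wherever it is differentiable,
hence a.e.\ by Rademacher's theorem. In particular, it is $1$-Lipschitz on
every ball contained in $\Omega$.

Given $C_{\mathcal A}>0$ and $V_0\in[\eta|\Omega|,|\Omega|]$, the admissible
sets are
\begin{align*}
 \mathcal A_2&:=\bigl\{\phi\in W^{1,\infty}(\Omega):
 \|\phi\|_{W^{1,\infty}}\le C_{\mathcal A},\
 \phi\text{ is a viscosity solution of }|\nabla\phi|=1\text{ in }\Omega\bigr\},\\
 \mathcal A_1&:=\Bigl\{\phi\in\mathcal A_2:
 \int_\Omega\mathcal H_f(\phi)\dx=V_0\Bigr\}.
\end{align*}
For $\mathbf u_{\rm obs}\in L^2(\Omega)^d$ and $\gamma_{\rm per}>0$, the viscous
energy and the perimeter-regularized tracking functional take the following
form on these sets:
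\[
 \mathcal J_1(\mathbf u,\phi)
 =\bigl\|\sqrt{\nu_\phi}\,\mathcal E(\mathbf u)\bigr\|_{L^2}^2,
 \qquad
 \mathcal J_2(\mathbf u,\phi)
 =\frac12\|\mathbf u-\mathbf u_{\rm obs}\|_{L^2}^2
  +\gamma_{\rm per}\int_\Omega\delta_\varepsilon(\phi)\dx.
\]

\begin{theorem}[Existence of an optimal design]\label{thm:existence}
Let $j\in\{1,2\}$ and suppose that $\mathcal A_j$ is nonempty. Then
$\phi\mapsto\mathcal J_j(\mathbf u(\phi),\phi)$ attains its minimum on
$\mathcal A_j$. More precisely, every minimizing sequence has a subsequence
$\{\phi_n\}$ that converges locally uniformly to a minimizer $\phi^*$, with
$\nabla\phi_n\to\nabla\phi^*$ a.e.\ and
$\mathbf u(\phi_n)\to\mathbf u(\phi^*)$ strongly in $H^1(\Omega)^d$.
\end{theorem}

The first assertion is~\cite[Theorem~2.1]{ZLZ}.

\section{Compactness and existence of optimal designs}

We first express the Eikonal constraint and the normal through values of $\phi$
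alone, so that both survive a uniform limit.

\begin{lemma}[Minima on balls]\label{lem:ball}
A locally Lipschitz function $\phi$ on $\Omega$ is a viscosity solution of
$|\nabla\phi|=1$ if and only if
\begin{equation}\label{eq:ball}
 \min_{\overline B_r(x)}\phi=\phi(x)-r
 \qquad\text{for every closed ball }\overline B_r(x)\subset\Omega.
\end{equation}
If this holds and $\phi$ is differentiable at $x$, the minimum is attained only
at $x-r\nabla\phi(x)$.
\end{lemma}

\begin{proof}
Let $\phi$ be a viscosity solution. It is $1$-Lipschitz on the ball, which
gives ``$\ge$'' in \eqref{eq:ball}. For $\sigma>0$, the function
$z\mapsto\phi(z)+\sqrt{|z-x|^2+\sigma^2}$ has no local minimum, because the
square root has a gradient of length less than $1$. Its minimum over
$\overline B_r(x)$ is therefore attained at a boundary point $y$. Comparing
with the value at $x$ gives $\phi(y)+r\le\phi(x)+\sigma$, and $\sigma\to0$
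proves ``$\le$''.

Conversely, assume \eqref{eq:ball} and let $\chi$ be differentiable at $x$. If
$\phi-\chi$ has a local maximum at $x$, then, as $r\to0$,
\[
 -r=\min_{\overline B_r(x)}\phi-\phi(x)
 \le\inf_{\overline B_r(x)}\chi-\chi(x)=-r|\nabla\chi(x)|+o(r),
\]
so $|\nabla\chi(x)|\le1$. At a local minimum both inequalities are reversed.

Finally, let $y$ be a minimum point in \eqref{eq:ball}. Then
$r=\phi(x)-\phi(y)\le|x-y|\le r$. Hence the inequality
$\phi(z)-|z-y|\le\phi(y)$, valid on the ball, is an equality at $z=x$. The left
side thus has a maximum at $x$, and differentiating there gives
$\nabla\phi(x)=(x-y)/r$.
\end{proof}

\begin{lemma}[Pointwise compactness of designs]\label{lem:compact}
Let $j\in\{1,2\}$. Every sequence in $\mathcal A_j$ has a subsequence
$\{\phi_n\}$ such that $\phi_n\to\phi^*$ locally uniformly and
$\nabla\phi_n\to\nabla\phi^*$ a.e., for some $\phi^*\in\mathcal A_j$.
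\end{lemma}

\begin{proof}
The designs are uniformly bounded and $1$-Lipschitz on balls. By the
Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a
locally Lipschitz function $\phi^*$. Identity \eqref{eq:ball} passes to the
limit, so $\phi^*$ is a viscosity solution.

At almost every $x$, all the $\phi_n$ and $\phi^*$ are differentiable. Fix such
an $x$ and a ball $\overline B_r(x)\subset\Omega$. The point
$x-r\nabla\phi_n(x)$ minimizes $\phi_n$ on this ball. By uniform convergence,
any cluster point of these points minimizes $\phi^*$, and so equals
$x-r\nabla\phi^*(x)$ by Lemma~\ref{lem:ball}. Since the ball is compact,
$\nabla\phi_n(x)\to\nabla\phi^*(x)$.

The bound $\|\phi_n\|_{W^{1,\infty}}\le C_{\mathcal A}$ is preserved under a.e.\
convergence of the functions and their gradients. For $j=1$, the volume
constraint is preserved by dominated convergence. Hence
$\phi^*\in\mathcal A_j$.
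\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Take a minimizing sequence, pass to the subsequence of
Lemma~\ref{lem:compact}, and write $\mathbf u_n:=\mathbf u(\phi_n)$ and
$\mathbf u^*:=\mathbf u(\phi^*)$. By \eqref{eq:coefficients}, the uniformly
bounded coefficients $\nu_{\phi_n}$ and $\mathbf M_{\phi_n}$ converge a.e.\ to
$\nu_{\phi^*}$ and $\mathbf M_{\phi^*}$. Lemma~\ref{lem:state} and dominated
convergence give
\[
 c\,\|\mathbf u_n-\mathbf u^*\|_{H^1}
 \le\|(\nu_{\phi_n}-\nu_{\phi^*})\,\mathcal E(\mathbf u^*)\|_{L^2}
   +\|(\mathbf M_{\phi_n}-\mathbf M_{\phi^*})\,\mathbf u^*\|_{L^2}
 \longrightarrow0.
\]
Using dominated convergence once more, we obtain
$\int_\Omega\delta_\varepsilon(\phi_n)\dx
\to\int_\Omega\delta_\varepsilon(\phi^*)\dx$ and
\[
 \sqrt{\nu_{\phi_n}}\,\mathcal E(\mathbf u_n)
 =\sqrt{\nu_{\phi_n}}\,\mathcal E(\mathbf u_n-\mathbf u^*)
  +\sqrt{\nu_{\phi_n}}\,\mathcal E(\mathbf u^*)
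 \longrightarrow\sqrt{\nu_{\phi^*}}\,\mathcal E(\mathbf u^*)
 \quad\text{in }L^2.
\]
Therefore $\mathcal J_j(\mathbf u_n,\phi_n)\to\mathcal J_j(\mathbf u^*,\phi^*)$
for either value of $j$, and $\phi^*$ is a minimizer.
\end{proof}

\section{Conclusions}

Optimal designs exist because the admissible sets are compact and the reduced
objectives are continuous. The BJS term needs no separate treatment: it is part
of the bounded matrix $\mathbf M_\phi$, which converges pointwise once the
normals do. Neither the dimension nor convexity of the objectives was used. The
proof therefore applies for every $d\ge2$, and to every objective that is
sequentially continuous under the convergences in
Theorem~\ref{thm:existence}. As in~\cite{ZLZ}, the parameters $\varepsilon$ and
$\eta$ are fixed, and the sharp-interface limit is not addressed.

\end{document}
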